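# Multi-Resource Scheduling of Moldable Workflows: From $d$ to $\tilde O(d^{1/P})$ on Minor-Free Precedence Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization for monotonic moldable jobs with precedence constraints, on a system with $d\ge2$ resource types and at least $P$ units of each. The known approximation ratios grow linearly in $d$, even for trees. We give a randomized polynomial-time algorithm with expected ratio $O(d^{1/P}\log^8 d\,\log h)$ when the precedence graph has no $K_h$ minor. The last factor is constant for trees, series-parallel graphs and planar graphs, and is $O(\log n)$ for arbitrary graphs on $n$ jobs. The dependence on $d$ is polylogarithmic once $P\ge\log_2 d$. We also show that the exponent $1/P$ is best possible: for any fixed $d$ and $P$, no polynomial-time algorithm has ratio below $d^{1/P}/6$, even for disjoint chains, unless 3SAT formulas of size $N$ can be decided in time $2^{O(N^{1-\gamma})}$ for some $\gamma>0$. Finally, list scheduling with non-wasteful allocations cannot beat the factor $d$ under any priority rule.

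## 1 Introduction

The jobs of a scientific workflow compete for cores, memory, cache and bandwidth. Many are *moldable*: the scheduler chooses their resources before they start, and this choice determines their execution time. Perotin, Sun and Raghavan [1] gave the first guarantees for such workflows on $d$ resource types. Their list-based algorithm has ratio $d+o(d)$ when capacities are large enough. They proved a lower bound of $d$ for list scheduling with local priorities, and asked whether priorities that use the precedence graph can do better.

Behind this lies a broader question: must an efficient scheduler lose a factor $d$? We show that the answer depends on the smallest capacity $P$, which appears in [1] only as a side condition. In the model of [1], we prove the following.

- A randomized polynomial-time algorithm has expected ratio $O(d^{1/P}\log^8d\,\log h)$ on precedence graphs with no $K_h$ minor. For arbitrary graphs this gives $O(d^{1/P}\log^8d\,\log n)$ (Theorem 1).
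- Under the Satisfiability Hypothesis, stated in Section 6.1, no polynomial-time algorithm has ratio below $d^{1/P}/6$. This holds for every fixed $d$ and $P$, even for disjoint chains (Theorem 2).
- For every capacity, there are trees on which all list schedules lose a factor arbitrarily close to $d$, provided that no job receives a unit that does not shorten it (Theorem 3). For such allocations, this answers the question of [1].

Under the randomized form of the hypothesis, the first two results determine the best polynomial-time ratio on $K_h$-minor-free graphs, for each fixed $h\ge3$, up to a factor polylogarithmic in $d$. For trees and series-parallel graphs with $P\ge d+2\sqrt{d-1}$, the ratio $(1+\epsilon)(d+2\sqrt{d-1})$ of [1] becomes $O(\log^8d)$. Our constants are large, so these improvements are asymptotic in $d$.

Section 2 reviews earlier work. Section 3 gives the model and a new lower bound on the optimal makespan. Section 4 presents the algorithm, and Section 5 applies it to special cases. Section 6 proves the two negative results, and Section 7 concludes.

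## 2 Related Work

### 2.1 Moldable Job Scheduling

For one resource type and arbitrary precedence constraints, Lepère et al. [2] obtained ratio $5.236$, and Jansen and Zhang [3] obtained about $4.73$. Jansen and Ohnesorge [4] recently reached $2+\epsilon$ and showed that $2-\epsilon$ is NP-hard. They derive time windows from a flow, place jobs randomly in the windows, and delay later jobs when one does not fit. Our last phase has the same outline. With many resource types, the main difficulty is to find windows in which different types are busy at the same time.

### 2.2 Multi-Resource Scheduling

Ratios linear in $d$ go back to Garey and Graham [5] for independent rigid jobs and to Jaffe [6] for typed task systems. Azar, Das and Sun [7] use random placement and repair to schedule independent jobs with small demands almost optimally. Bounds of the form $d^{1/P}$ are familiar from online vector bin packing [8].

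Random delays give polylogarithmic ratios for job shops [9] and for forests on unrelated machines [10]. These ratios depend on the instance size. They are measured against the load and critical-path bounds, which can be off by a factor $\Omega(d)$ on series-parallel graphs. For arbitrary graphs, Davies et al. [11] asked whether unit jobs with prescribed machines admit a polylogarithmic ratio. Guruswami, Ren and Tang [12] proved that every constant ratio is NP-hard for that problem.

### 2.3 Borrowed Techniques

Our second phase follows Feige's approach to graph bandwidth [13]: map a metric to the line, and bound collisions by products over spanning trees. The map combines S. Rao's random functions [14] with the choice of scales in measured descent [15]. Here the measure lives on the *paths* of the graph, which is what replaces $\log n$ scales by $\log d$. Lemma 2 is an approximate form of entropy splitting [16], and Lemma 3 uses standard filtering and region growing.

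The hardness proof uses the jobs of widely different frequencies of Feige and Scheideler [17] and Mastrolilli and Svensson [18]. It also uses polynomial designs [19] and min-wise sampling [20]. Gillies and Liu [21] gave earlier examples on which no priority rule helps.

## 3 Models

### 3.1 Scheduling Model

There are $n$ jobs and $d\ge2$ resource types. Type $i$ has capacity $P^{(i)}$, and $P=\min_iP^{(i)}$. With allocation $p=(p^{(1)},\dots,p^{(d)})$, job $j$ runs without interruption for time $t_j(p)>0$. This time may be infinite if $p$ omits a type that the job needs. We use the assumptions of [1].

**Assumption 1 (Integral Resources).** Capacities are positive integers, and allocations are integer vectors with $0\le p^{(i)}\le P^{(i)}$.

**Assumption 2 (Known Execution Times).** The functions $t_j$ can be evaluated. Each job has a list of candidate allocations with finite rational times, and some optimal schedule uses only candidates. The full table of [1] is one such list.

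**Assumption 3 (Monotonic Jobs).** If $p\le p'$ coordinatewise, then
$$t_j(p')\le t_j(p)\le \Big(\max_i p'^{(i)}/p^{(i)}\Big)\,t_j(p'),$$
where $0/0=1$ and $x/0=\infty$ for $x>0$.

The precedence constraints form a directed acyclic graph $G$. We are given $h\ge2$ such that the underlying undirected graph has no $K_h$ minor. The value $h=n+1$ is always valid.

### 3.2 Problem Statement

A schedule gives each job an allocation and a starting time. It is *valid* if no capacity is ever exceeded and no job starts before its predecessors complete. We minimize the makespan $T$, and write $T_{\rm opt}$ for the optimum. Polynomial time means polynomial in $n$, $d$ and the encoding length of the lists.

The *area* of job $j$ on type $i$ is $a_j^{(i)}(p)=t_j(p)\,p^{(i)}/P^{(i)}$, which is at most $t_j(p)$. Its *average area* is $a_j(p)=\frac1d\sum_ia_j^{(i)}(p)$.

### 3.3 Lower Bound on Optimal Makespan

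Add a source before all jobs and a sink after all jobs, both with zero time and zero allocation. From now on $G$, its vertex set $V$ and $n$ include them, so $G$ has no $K_{h+2}$ minor. Write $u\leadsto v$ if $u=v$ or there is a directed path from $u$ to $v$.

Let $\tau:V\to\mathbb R$ be nondecreasing along edges. Give each edge $u\to v$ the length $\tau_v-\tau_u$, and let $\rho_\tau$ be the shortest-path distance when edges may be traversed in *either* direction. Then $\rho_\tau(u,v)\ge|\tau_u-\tau_v|$, with equality if $u\leadsto v$.

Consider the following program. The variable $x_{j,p}\ge0$ indicates that $j$ uses candidate $p$. The variable $\tau_j$ is the midpoint of its execution, and $D_{j,p,v}\ge0$ stands for $x_{j,p}|\tau_j-\tau_v|$. Put $\bar t_j=\sum_px_{j,p}t_j(p)$ and $z^+=\max(z,0)$. We minimize $L$ subject to

$$\sum_px_{j,p}=1\quad\forall j,\qquad \sum_{j,p}x_{j,p}a_j^{(i)}(p)\le L\quad\forall i,\tag{1}$$

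$$\tau_{\rm source}=0,\qquad\tau_{\rm sink}=L,\qquad \tau_v-\tau_u\ge\tfrac12(\bar t_u+\bar t_v)\quad\forall\,u\to v,\tag{2}$$

$$\sum_pD_{j,p,v}\le\rho_\tau(j,v)\quad\forall j,v,\tag{3}$$

and, for every type $i$, every pair $v_1\leadsto v_2$ and every integer power of two $R$,

$$\sum_j\ \sum_{p:\,t_j(p)\le R}a_j^{(i)}(p)\max_{v_1\leadsto v\leadsto v_2}\Big(x_{j,p}-\frac{D_{j,p,v}}R\Big)^+\le\tau_{v_2}-\tau_{v_1}+3R.\tag{4}$$

**Lemma 1.** *The program can be solved in polynomial time, and its optimum satisfies $L\le T_{\rm opt}$.*

*Proof.* Give the variables their intended values in an optimal schedule. Constraints (1)–(3) are immediate. A job contributing to (4) has length at most $R$, and its midpoint is within $R$ of $[\tau_{v_1},\tau_{v_2}]$. All such jobs run inside one interval of length $\tau_{v_2}-\tau_{v_1}+3R$, which bounds their total area.

Constraint (4) is automatic if $R$ is below every positive candidate time or above their sum. So polynomially many values of $R$ suffice. The maxima in (4) are linearized by auxiliary variables. For (3), use variables $\rho_{jv}$ with $\rho_{jj}=0$ and $|\rho_{ju}-\rho_{jv}|\le\tau_v-\tau_u$ on every edge $u\to v$. The result is a linear program of polynomial size. ∎

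## 4 A Multi-Resource Scheduling Algorithm and Approximation Results

Fix an optimal solution $(x,\tau,D,L)$ and an integer $k$ with $1\le k\le P$. Let $\lambda=\lceil\log_2d\rceil$.

The algorithm has three phases. The first builds a metric on the jobs and distributions over their allocations, such that small balls contain little area. The second perturbs the midpoints randomly to obtain time windows with balanced load. The third places the jobs in their windows and removes the remaining overloads.

### 4.1 Phase 1: Resource Allocation

#### 4.1.1 Covering the Area by Paths

Let $w_j=\sum_px_{j,p}a_j(p)$ and $W=\sum_jw_j\le L$. In this section, a *path* is a directed path from the source to the sink.

**Lemma 2.** *In polynomial time, one can find a multiset $\mathcal F$ of $2n$ paths with the following property. If $\sigma_j$ is the fraction of $\mathcal F$ containing $j$, then $\sigma_j>0$ for all $j$, and every path $f$ satisfies $\sum_{j\in f}w_j/\sigma_j\le4L$.*

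*Proof.* Start with any $n$ paths, and let $N_j$ count those containing $j$. Consider
$$\Phi=\sum_jw_j\Big(1+\frac12+\dots+\frac1{N_j}\Big).$$
While a longest-path computation finds $f$ with $\sum_{j\in f}w_j/(N_j+1)>2W/n$, add $f$, and then delete the path whose deletion lowers $\Phi$ least. The losses of the $n+1$ possible deletions sum to at most $W$. Each step therefore raises $\Phi$ by more than $W/n$, and there are $O(n\log n)$ steps.

Finally, add one path through each vertex. Then $\sigma_j\ge(N_j+1)/(2n)$, and the stopping condition gives the claim. ∎

Let $\tau^0_j$ be the midpoint of $j$ when each job $j$ takes time $w_j/\sigma_j$ and starts as early as precedence allows. Define
$$\ell_j=\bar t_j+w_j/\sigma_j,\qquad \pi_j=\tau_j+\tau_j^0,\qquad\rho=\rho_\pi .$$
Then $0\le\pi_j\le5L$ and $\rho\ge\rho_\tau$. Each edge $u\to v$ has length at least $(\ell_u+\ell_v)/2$. Hence $\rho$ is a metric, and
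$$\rho(u,v)\ge\tfrac12(\ell_u+\ell_v)\qquad\text{for all }u\ne v.\tag{5}$$

Let $\sigma(u,r)$ be the fraction of paths of $\mathcal F$ that have a vertex within distance $r$ of $u$. For each *level* $q=0,1,2,\dots$, let
$$r_q(u)=\min\{r\ge0:\sigma(u,r)\ge2^{-q}\}.$$
The triangle inequality gives $|r_q(u)-r_q(v)|\le\rho(u,v)$. Also, $r_q\equiv0$ once $2^q\ge2n$.

Let $\mathcal F_q(u)$ consist of the paths of $\mathcal F$ within distance $r_q(u)$ of $u$. Let $v(u,f)$ be a vertex of $f$ nearest to $u$.

#### 4.1.2 Selecting Allocations

Keep a candidate $p$ of job $j$ if $t_j(p)\le4\bar t_j$ and
$$\operatorname*{avg}_{f\in\mathcal F_q(j)}D_{j,p,v(j,f)}\le8\lambda\,r_q(j)\,x_{j,p}\qquad\text{for }q=0,\dots,\lambda.\tag{6}$$
By (3), the left side of (6) sums over $p$ to at most $r_q(j)$. So the discarded candidates have total $x$-value at most $\frac14+\frac{\lambda+1}{8\lambda}\le\frac12$.

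Rescale the kept values to a probability distribution $y_{j,p}\le2x_{j,p}$, and put $b_j^{(i)}=\sum_py_{j,p}a_j^{(i)}(p)$. Then
$$b_j^{(i)}\le2\ell_j,\qquad b_j^{(i)}\le2d\,w_j,\qquad\sum_jb_j^{(i)}\le2L.\tag{7}$$

**Lemma 3 (Local Area Bound).** *Let $B=\{j\ne u:\rho(u,j)\le r\}$, where $u\in V$ and $r>0$. For every type $i$,*
$$\sum_{j\in B}b_j^{(i)}\le8d\,r\,\sigma(u,r)\qquad\text{and}\qquad\sum_{j\in B}b_j^{(i)}=O(\lambda^2r).$$

*Proof.* By (5), each $j\in B$ has $\ell_j\le2r$. So the interval of length $\ell_j$ centered at $\pi_j$ lies in $[\pi_u-2r,\pi_u+2r]$. Along one path these intervals have disjoint interiors. Thus
$$\sum_{j\in B}w_j\le\sum_{j\in B}\sigma_j\ell_j=\operatorname*{avg}_{f\in\mathcal F}\sum_{j\in f\cap B}\ell_j\le4r\,\sigma(u,r).$$
With (7), this gives the first bound. It also gives the second if $\sigma(u,r)\le2^{-\lambda}$.

Suppose that $\sigma(u,r)>2^{-\lambda}$. Since $\sigma\le1$, some $r'\in\{r,3r,\dots,(2\lambda-1)r\}$ satisfies $\sigma(u,r'+2r)\le2\sigma(u,r')$. Choose $q\le\lambda$ with $2^{-q}\le\sigma(u,r')<2^{1-q}$. Let $\mathcal F^*$ consist of the paths of $\mathcal F$ within distance $r'+2r$ of $u$. They form less than a $4\cdot2^{-q}$ fraction of $\mathcal F$.

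Every $j\in B$ has $r_q(j)\le r'+r\le2\lambda r$. Hence $\mathcal F_q(j)$ is contained in $\mathcal F^*$ and makes up at least a quarter of it. Let $p$ be a kept candidate of $j$. By (6) and Markov's inequality, at least an eighth of the paths $f\in\mathcal F^*$ satisfy
$$\rho(u,v(j,f))\le r'+2r\qquad\text{and}\qquad D_{j,p,v(j,f)}\le32\lambda^2r\,x_{j,p}.\tag{8}$$

Let $R$ be the power of two in $[64\lambda^2r,128\lambda^2r)$. Note that $t_j(p)\le4\ell_j\le8r\le R$. For each $f\in\mathcal F^*$, apply (4) with $v_1$ and $v_2$ the first and last vertices of $f$ within distance $r'+2r$ of $u$. The right side is at most $6\lambda r+3R=O(\lambda^2r)$. Whenever (8) holds, the pair $(j,p)$ contributes at least $\frac12x_{j,p}a_j^{(i)}(p)$ to the left side. So the left side, averaged over $\mathcal F^*$, is at least $\frac1{32}\sum_{j\in B}b_j^{(i)}$. ∎

### 4.2 Phase 2: Time Windows

#### 4.2.1 Algorithm Description

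The structure of $G$ enters only through the following known result.

**Lemma 4 (Padded Partitions; Conroy and Filtser [22]).** *There is $\beta=O(\log h)$, with $\beta\ge1$, such that the following holds. Given a $K_{h+2}$-minor-free graph with edge lengths and $\Delta>0$, one can sample in polynomial time a partition of its vertices into clusters of diameter at most $\Delta$ in the shortest-path metric. For every vertex $u$ and every $\gamma>0$, the ball of radius $\gamma\Delta$ around $u$ lies in one cluster with probability at least $1-\beta\gamma$.*

For fixed $h$, a constant $\beta$ goes back to Klein, Plotkin and Rao [23]. For arbitrary graphs, $\beta=O(\log n)$ is classical [24].

Consider each level $q$ and each integer $m$ such that some vertex has $r_q(u)\in[2^m,2^{m+1})$. For this pair $(q,m)$:

1. Sample $2k$ independent partitions of $(V,\rho)$ with $\Delta=2^{m-2}$.
2. Intersect every cluster with $\{u:2^{m-1}\le r_q(u)<2^{m+2}\}$.
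3. For each resulting cluster $C$ of each partition, draw an independent uniform $\xi_C\in[0,1]$, and let $\psi_C(u)=\min\{\Delta,\rho(u,V\setminus C)\}$.

Put $\alpha_q=\min\{1,(2/3)^{q-\lambda}\}$ and $\eta=1/(96k(\lambda+3))$. The perturbation is
$$\varphi(u)=\eta\sum_q\alpha_q\sum_{C\text{ of level }q}\xi_C\,\psi_C(u).$$
The *window* $I_j$ is the interval of length $\ell_j/8$ centered at $\pi_j+\varphi(j)$.

#### 4.2.2 Properties of the Windows

Call distinct jobs $u,v$ *concurrent* if $|\pi_u-\pi_v|\le\rho(u,v)/4$. This notion does not depend on the random choices.

**Lemma 5.** *If $u\to v$, then $I_u$ ends before $I_v$ begins. All windows lie in an interval of length $6L$. Distinct jobs with intersecting windows are concurrent.*

*Proof.* Each $\psi_C$ is 1-Lipschitz and vanishes outside $C$. A vertex lies in at most $6k$ clusters of each level, and $\sum_q\alpha_q=\lambda+3$. Therefore
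$$|\varphi(u)-\varphi(v)|\le12k(\lambda+3)\,\eta\,\rho(u,v)=\rho(u,v)/8.$$
Along an edge, the center advances by at least $\frac78(\pi_v-\pi_u)\ge\frac7{16}(\ell_u+\ell_v)$, which proves the first claim. Hence all windows lie between the centers of the source and the sink, and these are at most $\frac98\cdot5L$ apart. Finally, if $I_u$ meets $I_v$, then (5) gives
$$|\pi_u-\pi_v|\le\rho(u,v)/8+(\ell_u+\ell_v)/16\le\rho(u,v)/4.\qquad∎$$

The next lemma shows that one of any two concurrent jobs is perturbed at the scale of their distance.

**Lemma 6.** *Let two concurrent jobs be at distance $r$. Then one of them, $u$, has a level $q$ with*
$$r/8<r_q(u)\le2r\qquad\text{and}\qquad\sigma(u,r)<2^{1-q}.$$

*Proof.* Name the jobs $u,v$ so that $\sigma(u,r/8)\le\sigma(v,r/8)$. Suppose that one path has vertices $u'$ and $v'$ within distance $r/8$ of $u$ and $v$, respectively. Then $\rho(u',v')=|\pi_{u'}-\pi_{v'}|\le r/2$, which gives $r\le3r/4$. So there is no such path, and
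$$\sigma(u,2r)\ge\sigma(u,r/8)+\sigma(v,r/8)\ge2\sigma(u,r/8).$$
Choose $q$ with $2^{-q}\le\sigma(u,2r)<2^{1-q}$. Then $\sigma(u,r/8)<2^{-q}$, and both claims follow. ∎

Fix one such choice for each concurrent pair, and say that $u$ *owns* the pair *at level* $q$. From here on we ignore the source and the sink. Define a symmetric function $\kappa$ by
$$\kappa(u,u)=\frac1{|I_u|},\qquad\kappa(u,v)=\frac{16\beta}{\eta\,\alpha_q\,r_q(u)}\quad\text{if $u$ owns $\{u,v\}$ at level $q$},$$
and $\kappa(u,v)=0$ for distinct jobs that are not concurrent. Let $\chi_j(t)=1/|I_j|$ for $t\in I_j$, and $\chi_j(t)=0$ otherwise.

**Lemma 7 (Collision Bound).** *For any jobs $j_1,\dots,j_k$, not necessarily distinct, there is a tree $\mathcal T$ on $\{1,\dots,k\}$ with*
$$\mathbb E\int\prod_{s=1}^k\chi_{j_s}(t)\,dt\le\prod_{\{s,s'\}\in\mathcal T}\kappa(j_s,j_{s'}).$$

*Proof.* We remove entries one at a time, joining each removed entry to a remaining one. A repeated job $u$ contributes the factor $\kappa(u,u)$ and is joined to another copy of itself. So assume that the jobs are distinct. We may also assume that they are pairwise concurrent, since otherwise the integral is zero by Lemma 5.

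Condition on the partitions. Let $\{u,v\}$ be a closest pair of remaining jobs, with ties broken in a fixed way, and let $u$ own it at level $q$. Take $m$ with $2^m\le r_q(u)<2^{m+1}$, and let $\Delta=2^{m-2}$. Among the $2k$ clusters for $(q,m)$ that contain $u$, choose $C$ with the largest $\psi_C(u)$. Put $Z=\Delta/\psi_C(u)$.

The diameter of $C$ is at most $r_q(u)/4\le\rho(u,v)/2$, so $C$ contains no other remaining job. Thus $\xi_C$ moves $I_u$ uniformly over a range of length $\eta\alpha_q\psi_C(u)$, and it moves no other remaining window. For every $t$, averaging over $\xi_C$ replaces $\chi_u(t)$ by at most
$$\frac1{\eta\alpha_q\psi_C(u)}\le\frac{8Z}{\eta\alpha_qr_q(u)}=\frac Z{2\beta}\,\kappa(u,v).$$
This bound does not depend on the variables $\xi$. Remove $u$, join it to $v$, and continue. The last job contributes $\int\chi_j=1$. The resulting tree does not depend on the partitions.

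It remains to average the product of the factors $Z/(2\beta)$. Since $r_q$ is 1-Lipschitz, Step 2 removes no vertex within distance $\Delta$ of $u$. Lemma 4 therefore gives $\Pr[Z>\beta z]\le z^{-2k}$ for $z>1$. Hence
$$\mathbb E(Z/\beta)^k\le1+\int_1^\infty z^{-2}\,dz=2.$$
Each factor has $L^k$-norm at most 1, and there are fewer than $k$ factors. By Hölder's inequality, their product has expectation at most 1. ∎

Define the *load* of type $i$ as $X_i(t)=\sum_jb_j^{(i)}\chi_j(t)$.

**Lemma 8 (Load Bound).** *There is $\Lambda=O(\beta k^3\lambda^4)$, with $\Lambda\ge8$, such that $\mathbb E\int X_i(t)^k\,dt\le2\Lambda^kL$ for every type $i$.*

*Proof.* Drop the index $i$, and write $b(A)=\sum_{j\in A}b_j$. Let $N_q(u)$ be the set of jobs $v$ such that $u$ owns $\{u,v\}$ at level $q$. If it is nonempty, let $r$ be the largest distance from $u$ to one of its members. By Lemma 6, $r<8r_q(u)$ and $\sigma(u,r)<2^{1-q}$. Lemma 3 then gives
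$$b(N_q(u))/r_q(u)=O\big(\min\{\lambda^2,2^{\lambda-q}\}\big).$$
Also $b_u\kappa(u,u)\le16$ by (7). Consequently,
$$b_u\kappa(u,u)+\sum_q\sum_{v\in N_q(u)}b_v\kappa(u,v)\le16+O(\beta/\eta)\Big(\lambda^3+\sum_{q>\lambda}(3/4)^{q-\lambda}\Big)\le\theta,$$
for some $\theta=O(\beta k\lambda^4)$ that does not depend on $u$.

Charging each pair to its owner shows that every set $A$ of jobs satisfies
$$\sum_{u,v\in A}b_ub_v\kappa(u,v)\le2\theta\,b(A).$$
So the jobs $u\in A$ with $\sum_{v\in A}b_v\kappa(u,v)\le4\theta$ carry at least half of $b(A)$. Start with all jobs and remove such a set repeatedly. We obtain a partition $A_0,A_1,\dots$ with
$$b(A_s)\le2^{1-s}L,\qquad\sum_{v\in A_s}b_v\kappa(u,v)\le4\theta\quad\text{for all }u\in A_s.$$

Let $X_{A_s}$ be the load from $A_s$. Expand its $k$-th power and apply Lemma 7. There are $k^{k-2}$ labeled trees. For each of them, sum over the jobs one leaf at a time. This gives
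$$\mathbb E\int X_{A_s}^k\le k^{k-2}(4\theta)^{k-1}b(A_s)\le(4k\theta)^k\,2^{1-s}L.$$
Since $\sum_{s\ge0}2^{-s/k}\le2k$, Minkowski's inequality proves the lemma with $\Lambda=8k^2\theta$. ∎

### 4.3 Phase 3: Starting Times

Translate the windows into $[0,6L]$, and stretch time by $S=\lceil100k\Lambda d^{1/k}\rceil$. Independently for each job $j$:

1. Draw an allocation $p$ from $y_j$, and reduce it to $\hat p_j^{(i)}=\lceil p^{(i)}/(4k)\rceil$.
2. Draw a *planned* start $\hat s_j$ uniformly from the first half of the stretched window.

By Assumption 3, the resulting execution time satisfies
$$\hat t_j\le4k\,t_j(p)\le16k\ell_j\le S|I_j|/2.$$
So each job stays in its stretched window. The plan respects precedence and has length at most $6SL$, but it may exceed the capacities.

To repair it, number the jobs by planned start and put $s_0=\hat s_0=0$. Start job $j$ at the earliest time
$$s_j\ge s_{j-1}+\hat s_j-\hat s_{j-1}$$
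at which its allocation is available. Unlike list scheduling, this rule may leave resources idle while a job is ready.

Let $c_i=\lceil P^{(i)}/(4k)\rceil$, so that $\hat p_j^{(i)}\le c_i$. Let $Y_i(t)$ be the planned usage of type $i$ at time $t$, divided by $c_i$. Put $\phi(z)=(z-k+1)^+$.

**Lemma 9 (Repair Bound).** *The repaired schedule is valid, and $T\le6SL+\sum_i\int\phi(Y_i(t))\,dt$.*

*Proof.* Jobs start in order, and each fits when it starts, so the capacities are respected. The delays $s_j-\hat s_j$ are nondecreasing, so precedence is preserved. The makespan exceeds that of the plan by at most the total length of the disjoint waiting intervals $[s_{j-1}+\hat s_j-\hat s_{j-1},\,s_j)$.

At any waiting instant, some type $i$ has at least $P^{(i)}-c_i+1$ units in use. This is at least $kc_i$: if $c_i=1$, use $P^{(i)}\ge k$, and otherwise use $P^{(i)}>4k(c_i-1)\ge2kc_i$. So the waiting time is at most $\sum_i\int\phi(Y_i')$, where $Y'_i$ is the analogue of $Y_i$ for the repaired schedule.

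We show that $\int\phi(Y_i')\le\int\phi(Y_i)$. Let $z_j=\hat p_j^{(i)}/c_i$, and let $Y'_{<j}$ be the part of $Y_i'$ due to jobs $1,\dots,j-1$. Telescoping gives
$$\int\phi(Y_i')=\sum_j\int_0^{\hat t_j}\Big[\phi\big(Y'_{<j}(s_j+t)+z_j\big)-\phi\big(Y'_{<j}(s_j+t)\big)\Big]dt,$$
and the same identity holds for the plan. For $j'<j$ we have $s_j-s_{j'}\ge\hat s_j-\hat s_{j'}\ge0$. So if $j'$ runs at time $s_j+t$ after the repair, it runs at time $\hat s_j+t$ in the plan. Thus $Y'_{<j}(s_j+t)\le Y_{<j}(\hat s_j+t)$, and convexity of $\phi$ compares the two identities term by term. ∎

### 4.4 Approximation Results

**Theorem 1.** *Under Assumptions 1–3, suppose that the precedence graph has no $K_h$ minor, and let $k=\min\{P,\lceil\log_2d\rceil\}$. The algorithm runs in polynomial time and returns a valid schedule with*
$$\frac{\mathbb E[T]}{T_{\rm opt}}=O\big(k^4d^{1/k}\log^4d\,\log h\big)=O\big(d^{1/P}\log^8d\,\log h\big).$$
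*For an arbitrary precedence graph, the bound holds with $\log n$ in place of $\log h$.*

*Proof.* Let $e_k$ be the $k$-th elementary symmetric polynomial. For numbers $z_j\in[0,1]$, let $N$ be a sum of independent Bernoulli variables with these means. Since $\binom Nk\ge N-k+1$ and $\binom Nk\ge0$,
$$e_k(z)=\mathbb E\tbinom Nk\ge\phi\Big(\sum_jz_j\Big).\tag{9}$$

Fix the windows, a type $i$ and a time $t$. The jobs contribute independent amounts in $[0,1]$ to $Y_i(t)$. If job $j$ draws $p$, then
$$\hat t_j\,\hat p_j^{(i)}/c_i\le4k\,t_j(p)\,p^{(i)}/c_i\le16k^2a_j^{(i)}(p),$$
and it runs at time $t$ with probability at most $2\hat t_j\chi_j(t/S)/S$. So $Y_i(t)$ has mean at most $\mu(t)=32k^2X_i(t/S)/S$. By (9) and independence, $\mathbb E\,\phi(Y_i(t))\le\mu(t)^k/k!$.

Now integrate over $t$ and average over the windows. Lemma 8 and $k!\ge(k/e)^k$ give
$$\mathbb E\int\phi(Y_i)\le2SL\Big(\frac{32ek\Lambda}S\Big)^k\le\frac{2SL}d.$$
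By Lemmas 9 and 1, $\mathbb E[T]\le8SL\le8S\,T_{\rm opt}$. Here $S=O(\beta k^4\lambda^4d^{1/k})$ and $d^{1/k}\le2d^{1/P}$.

There are $O(n\log n)$ pairs $(q,m)$, so all phases take polynomial time. The uniform variables may be drawn from grids with polynomially many bits. We used them only to bound the probabilities of intervals whose lengths are at least inverse exponential in the input size. A fine enough grid at most doubles each bound, which changes $S$ by a constant factor. ∎

## 5 Approximation Results for Some Special Cases

### 5.1 Results for Trees, SP Graphs and Planar Graphs

Forests exclude $K_3$, series-parallel (SP) graphs exclude $K_4$, and planar graphs exclude $K_5$. Graphs of treewidth $w$ exclude $K_{w+2}$. Theorem 1 therefore gives the following.

**Corollary 1.** *Under Assumptions 1–3, the expected ratio is $O(d^{1/P}\log^8d)$ for independent jobs, forests, SP graphs and planar graphs, with any acyclic orientation. It is $O(d^{1/P}\log^4d)$ for fixed $P$, and $O(\log^8d)$ for $P\ge\log_2d$. For treewidth $w$, these bounds are multiplied by $O(\log(w+2))$.*

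### 5.2 Results for Prescribed Machines

The theorem also applies to the problem of [11, 12].

**Corollary 2.** *For $n$ unit jobs with arbitrary precedence constraints, each assigned in advance to one of $m\ge2$ machines, there is a randomized polynomial-time algorithm with expected ratio $O(\log^8m\,\log n)$.*

*Proof.* Replace each machine $i$ by a type with $P=\lceil\log_2m\rceil$ units, and give its jobs the execution time $P/p^{(i)}$. Each job needs only $P$ candidates, and the optimum does not increase. Apply Theorem 1, and suppose that job $j$ runs in $[s_j,s'_j]$. This interval has length at least 1.

Allow $j$ the unit slots in $[\lceil3s_j\rceil,\lfloor3s'_j\rfloor]$. These ranges are nonempty and respect precedence. Every job has area 1 on its machine's type. So for integers $x<y$, at most $(y-x+2)/3\le y-x$ jobs of one machine have their ranges inside $[x,y]$. Hall's theorem assigns them distinct slots, and the makespan at most triples. ∎

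## 6 Lower Bounds

The notation in this section is local to it. All capacities equal $P$. As in the lower bound of [1], each job *needs* one unit of certain types. It has a fixed length if it receives them, and infinite length otherwise. Such jobs satisfy Assumptions 1–3.

### 6.1 Lower Bound for Polynomial-Time Algorithms

We use the *Satisfiability Hypothesis* of Stearns and Hunt [25] in the following form: there is no $\gamma>0$ for which 3SAT formulas of size $N$ can be decided in time $2^{O(N^{1-\gamma})}$. We do not need the stronger Exponential Time Hypothesis. Our reduction is deterministic, so it covers randomized schedulers under the randomized form of the hypothesis.

**Theorem 2.** *Fix integers $g>P\ge1$ and $d\ge\binom gP$, and fix $\epsilon>0$. Under the Satisfiability Hypothesis, there is no polynomial-time $(g/P-\epsilon)$-approximation for disjoint chains on $d$ types of capacity $P$. In particular, for any fixed $d$ and $P$, no ratio below $d^{1/P}/6$ is achievable.*

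Adding a very short first job, and also a very short last job, extends the theorem to trees and to SP graphs.

#### 6.1.1 A System of Linear Tests

We use two known results.

- **Moshkovitz and Raz [26].** A 3SAT formula of size $N$ reduces in polynomial time to a system of size $N^{1+o(1)}$ of three-variable linear equations over $\mathbb F_2$. If the formula is satisfiable, a $1-o(1)$ fraction of the equations can be satisfied. Otherwise, at most a $\frac12+o(1)$ fraction can.
- **A. Rao [27].** For all $\epsilon',\delta>0$ there is $R$, depending on nothing else, such that the $R$-fold parallel repetition of any projection game of value at most $1-\epsilon'$ has value at most $\delta$.

A *test system* has *players*, divided into $g$ *lanes*, and a list $E$ of *tests*. A test $e$ names one player from each lane, a linear map $A_e:\mathbb F_2^m\to\mathbb F_2^R$, and a vector $c_{e,v}$ for each named player $v$. A player $v$ in *state* $z_v\in\mathbb F_2^m$ gives the *answer* $A_ez_v+c_{e,v}$. Adding a common vector to all states does not change which answers agree.

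**Lemma 10.** *For fixed $g$ and $\delta>0$, there are constants $R$ and $\gamma\in(0,\frac12)$ and a polynomial-time reduction from formulas of large size $N$ to test systems with at most $N^{1/10}$ players and $m\le N^{1-\gamma}$, such that:*

1. *If the formula is satisfiable, some states make all $g$ answers equal on at least a $1-\delta$ fraction of the tests.*
2. *Otherwise, for any states and any two lanes, the answers of these lanes agree on at most a $\delta$ fraction of the tests.*

*Proof.* Take $R$ from [27] for $\epsilon'=1/36$, and take the equations from [26]. Split the variables into $B=\lceil N^{1/(40R)}\rceil$ groups of equal size, padding if necessary.

The *basic players* are a reference player $o$, the groups $i$, and the triples of groups $(i_1,i_2,i_3)$. A state is a bit array $z[\cdot,\cdot]$ with three rows, each as long as a group. The intended state of $o$ is zero. Player $i$ should hold the values of group $i$ in every row, and a triple should hold those of group $i_a$ in row $a$.

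Consider an equation whose $a$-th variable has position $s_a$ in group $i_a$. It yields six *basic tests*. Each applies one linear form to the sum of two states.

| Players | Linear form | Required value |
|---|---|---|
| $(i_1,i_2,i_3)$ and $o$ | $z[1,s_1]+z[2,s_2]+z[3,s_3]$ | right side of the equation |
| $(i_1,i_2,i_3)$ and $i_a$, for $a=1,2,3$ | $z[a,s_a]$ | $0$ |
| $i_a$ and $o$, for $a=2,3$ | $z[a,s_a]+z[1,s_a]$ | $0$ |

The intended states pass all six tests of a satisfied equation. Conversely, given any states, add $z_o$ to all of them and read an assignment from the first rows of the group players. It satisfies each equation whose six tests pass. So for a large unsatisfiable formula, at least $1/18$ of the basic tests fail.

Write each basic test as the equality of two one-bit answers, by adding the required value to one player's form. Consider the game that picks a basic test and one of its two players at random. One prover gives that player's state. The other sees only the test, and must give that player's answer. This is a projection game, and its value is at most $35/36$ in the unsatisfiable case.

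Each lane now has its own copy of all $R$-tuples of basic players, and a state is a tuple of $R$ basic states. A test consists of $R$ basic tests and, for each lane, one of the $2^R$ ways to select a player from each. The answer is the vector of the $R$ basic answers.

If all $R$ basic tests pass under the intended states, all lanes agree. This proves the first property. For the second, let the first prover use the states of one lane. Let the second prover make a random selection and answer as the other lane would. They win the repeated game with probability equal to the fraction of agreement, which is therefore at most $\delta$.

There are $O(N^{3/40})$ players, and $\gamma=1/(50R)$ suffices. ∎

#### 6.1.2 From Tests to Chains

Discard players that occur in no test, and let $w$ be the number remaining. Each player will become a chain. Its state will be encoded by how far that chain has advanced.

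**Resources.** There is one type for each set of $P$ lanes, and any other types are unused. A *work job* of lane $a$ needs every type whose set contains $a$. A *gate* needs all $\binom gP$ types. One work job from each lane can run simultaneously. However, any $P$ running work jobs exhaust some type and so block all gates.

**Words.** Choose a prime $q\in[N^{1/5},2N^{1/5}]$. Give each pair (test, answer) its own polynomial $F$ over $\mathbb F_q$ of degree less than $\Delta$. A constant $\Delta$ suffices, because there are polynomially many pairs. The *word* of the pair is the sequence of $q$ distinct *letters* $(y,F(y))$, for $y\in\mathbb F_q$. Different words share fewer than $\Delta$ letters.

**Blocks.** Number the letters $1,\dots,q^2$, and let $\Gamma=\lceil w/\delta\rceil$. Letter $\nu$ is represented by a chain of $\Gamma^\nu$ work jobs of length $\Gamma^{-\nu}$, each followed by a gate of length $\delta\Gamma^{-q^2}$. The work jobs of a letter have total length 1. A *block* is the concatenation of the letters of a word.

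**Chains.** Put $Z=\lceil m/\delta\rceil$, $M_0=(2Z)^m$ and $M=ZM_0$. For an integer $y\ge0$, define $\zeta(y)\in\mathbb F_2^m$ from the $m$ lowest digits of $y$ in base $2Z$: a bit is 1 exactly when its digit is at least $Z$.

The chain of player $v$ consists of *epochs* $y=0,\dots,M-1$. Each epoch consists of $w$ identical *rounds*. A round has one block for each test $e$ naming $v$, in the order of $E$. That block represents the word of $(e,\,A_e\zeta(y)+c_{e,v})$ and uses work jobs of $v$'s lane.

The work jobs of each lane have total length $U=Mw|E|q$. The instance can be built in time
$$2^{O((m+q^2)\log N)}=2^{O(N^{1-\gamma/2})}.$$

**Lemma 11.** *If the formula is satisfiable, then $T_{\rm opt}\le(1+4g\delta)U$.*

*Proof.* Take the states $z_v$ from Lemma 10, and define offsets
$$o_v=\sum_{s=0}^{m-1}z_v[s]\,Z(2Z)^s<M_0.$$
Call $y$ *good* if none of its $m$ lowest digits is congruent to $-1$ modulo $Z$. When $o_v$ is added to $y$, each digit receives a carry of at most 1. For good $y$, the carry does not change which half of $\{0,\dots,2Z-1\}$ the digit lies in. Hence $\zeta(y+o_v)=\zeta(y)+z_v$. At most an $m/Z\le\delta$ fraction of the integers $0\le y<M-M_0$ are not good.

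First run the initial $o_v$ epochs of each chain alone. Then, for $y=0,\dots,M-M_0-1$, advance every chain $v$ through epoch $y+o_v$, round by round and test by test. If the $g$ blocks of a test represent the same word, run their corresponding work jobs simultaneously. Otherwise, run the blocks one after another. Finish the remaining epochs alone, and run every gate alone throughout.

Work is done alone only in the initial and final epochs, for $y$ that are not good, or for tests with unequal answers. Each case accounts for at most a $\delta$ fraction of the total $gU$. The gates take at most $\delta gU$, and the simultaneous work takes at most $U$. ∎

**Lemma 12.** *If the formula is unsatisfiable and $N$ is large, then every valid schedule has $T\ge(1-4g\delta)\,gU/P$.*

*Proof.* At each instant, sort the running work jobs by nonincreasing length, and call the first $P$ of them *leading*. Any other running work job is *paired* if it has the same length as the $P$-th, and *trapped* otherwise. Leading work totals at most $PT$. We bound the rest.

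*Trapped work.* Suppose that $j$ is trapped at some instant. Let $j'$ be the first of the current leading jobs to complete. No gate can run until then. So $j$ is the last work job that its chain starts before $j'$ completes, and $j$ is determined by $j'$ and its own chain. It is also shorter than $j'$ by a factor of at least $\Gamma$. Hence the jobs that are ever trapped have total length at most $w\cdot gU/\Gamma\le\delta gU$.

Paired work is at most the time during which two chains run work jobs of the same letter, summed over all pairs of chains. We split this time according to the words of the two blocks.

*Different words.* If two chains have $n_u$ and $n_v$ blocks, at most $n_u+n_v$ pairs of their blocks overlap in time. Each pair with different words contributes less than $\Delta$. There are $gU/q$ blocks in all. So the total is at most $w\Delta gU/q$, which is at most $\delta gU$ for large $N$.

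*Equal words.* Cut the schedule whenever a chain completes an epoch. This gives at most $wM$ segments, in each of which every unfinished chain has one current epoch. Let $n_{v,J}$ be the number of rounds of $v$ that run for a positive time in segment $J$. A chain has $wM$ rounds, and each cut splits at most one of them. So $\sum_Jn_{v,J}\le2wM$.

Let player $v$ hold the tokens $(J,1),\dots,(J,n_{v,J})$ for every $J$. Order all tokens uniformly at random. Give $v$ the state $\zeta(y)$, where $y$ is its current epoch in the segment of its first token.

Consider two players $u,v$ of a test $e$. Let $H$ be the sum of $\min(n_{u,J},n_{v,J})$ over the segments in which their current epochs give equal answers to $e$. The time they spend together in equal-word blocks of $e$ is at most $qH$. These segments also supply $H$ common tokens, out of at most $4wM$ held by either player. So the random states give equal answers to $e$ with probability at least $H/(4wM)$.

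Sum over all tests and pairs of lanes, and apply Lemma 10. The equal-word time is at most
$$4wMq\cdot\tbinom g2\,\delta|E|\le2g^2\delta U.$$

Altogether, $gU\le PT+2\delta gU+2g^2\delta U$, which proves the lemma. ∎

*Proof of Theorem 2.* Lemmas 11 and 12 give a gap of
$$\frac gP\cdot\frac{1-4g\delta}{1+4g\delta},$$
which exceeds $g/P-\epsilon/2$ for small fixed $\delta$. A polynomial-time $(g/P-\epsilon)$-approximation would therefore decide 3SAT in time $2^{O(N^{1-\gamma/2})}$.

For the last claim, take the largest $g\ge P$ with $\binom gP\le d$. Then $d<\binom{g+1}P\le(2eg/P)^P$, so $g/P>d^{1/P}/6$. If $g=P$, the claimed bound is below 1 and holds trivially. ∎

### 6.2 Lower Bound for List Scheduling

A *list schedule* never leaves a ready job waiting when its allocation is available. Its priorities may depend on the whole instance. An allocation is *non-wasteful* if removing any unit from it increases the execution time.

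**Theorem 3.** *For all $d\ge2$, $P\ge1$ and $\epsilon>0$, there is an out-tree on which every list schedule with non-wasteful allocations has $T\ge(d-\epsilon)\,T_{\rm opt}$.*

*Proof.* Every job needs one unit of a single type, so its non-wasteful allocation is unique. The tree has a spine of total length 1, divided into $d$ consecutive stages. Stage $i$ has $2MP$ jobs that alternate between type $i$ and some other type, beginning with type $i$. Its first job has $MP$ additional children, which are leaves of type $i$ and length 1. Running the spine first and then all leaves gives $T_{\rm opt}\le M+1$.

Consider a list schedule. Whenever a type-$i$ spine job of stage $i$ completes, it frees a unit of type $i$. The only ready jobs that can use this unit are the leaves of stage $i$. So one of them starts, unless all have started already. Hence all $MP$ leaves start during the stage. At most $P$ run at a time, so the stage lasts at least $M-1$. Thus $T/T_{\rm opt}\ge d(M-1)/(M+1)$, which tends to $d$ as $M$ grows. ∎

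## 7 Conclusion

The factor $d$ is unavoidable for list scheduling with non-wasteful allocations. A scheduler that plans idle time can do asymptotically better as soon as each type has two units, when the precedence graph excludes a fixed minor. Table 1 collects the bounds.

**Table 1.** Results for monotonic moldable jobs with smallest capacity $P$. The upper bounds are expected ratios. The lower bound assumes the Satisfiability Hypothesis.

| Precedence | Upper bound | Lower bound |
|---|---|---|
| Trees, SP graphs, planar graphs | $O(d^{1/P}\log^8d)$ | $d^{1/P}/6$ |
| No $K_h$ minor, $h\ge3$ | $O(d^{1/P}\log^8d\,\log h)$ | $d^{1/P}/6$ |
| General graphs | $O(d^{1/P}\log^8d\,\log n)$ | $d^{1/P}/6$ |

We have not determined the right power of $\log d$ or the right dependence on $h$. In particular, for general graphs with $n$ exponential in $d$, Theorem 1 does not improve on the linear ratio of [1].
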